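# Limits to the automated tuning of an oscillator with unknown frequency

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines the cost of not knowing the frequency of an oscillator that is to be tuned to its bifurcation. The oscillator is

$$\ddot x+(\mu_0-\mu)\dot x+\omega^2x=0, \tag{1}$$

where $\mu$ is adjustable and $\mu_0$ is unknown. It serves as a simplified model of a hair cell, which is most sensitive when $\mu=\mu_0$. Moreau, Sontag and Arcak [1, Theorem 3] considered the adaptation law

$$\dot\mu=-a\ln\sqrt{x^2+(\dot x/\omega)^2}-b\mu,\qquad b>0,\quad 0<a\le b^2. \tag{2}$$

They proved that it creates a periodic orbit with $\mu=\mu_0$ which is locally exponentially stable, and globally asymptotically stable on $(x,\dot x)\ne(0,0)$. They noted as a possible drawback that the law uses $\dot x$ and $\omega$. More broadly, they called for an understanding of the limitations inherent in the tuning problem.

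We ask how much of their result survives when $\omega$ is unknown. We allow every *first-order law*

$$\dot\mu=F(x,\dot x,\mu), \tag{3}$$

and keep the goal of an asymptotically stable periodic orbit on which $\mu=\mu_0$. Exponential stability is then lost: a $C^1$ law can provide it for only countably many frequencies (Theorem 1). Exact tuning, however, remains possible, and its best speed can be found.

Suppose that $\omega$ is known to lie in an open interval $J$, that $\mu_0$ ranges over an open interval, and that $F$ has Hölder smoothness $s\ge1$. Here $s=1$ means locally Lipschitz. The optimal decay of the distance to the orbit is as follows.

| Information on $\omega$ | Lipschitz law | Law of smoothness $s$ |
|---|---|---|
| an upper bound, a positive lower bound, or both | $t^{-2}$ | $t^{-2/(2s-1)}$ |
| none | $t^{-1}$ | $t^{-1/s}$ |

The lower bound (Theorem 3) holds for almost every convergent solution. It assumes that the amplitude of the orbit is continuous in the parameters, and Lipschitz in $\mu_0$ at the value considered. Continuity alone already rules out analytic laws, and rules out every power rate for $C^\infty$ laws.

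Explicit laws attain the rates in the table (Theorem 4). We prove local convergence in all cases, and global convergence when $\omega$ lies in a known compact subset of $(0,\infty)$. Finally, we show that these limitations are specific to first order. Given a positive lower bound on $\omega$, one extra state restores local exponential stability, and only $x$ has to be measured (Theorem 5).

Several lines of earlier work are related. Self-tuning of hair cells was proposed in [2], and the laws of [1] were developed further in [3]. The closest work on tuning with less information is that of Efimov and Fradkov [4]. Their output feedback designs use adaptive observers and so are not of the form (3). The frequency could also be estimated by an observer, as in [5], again at the cost of additional states. In output regulation, controllers of minimal order are studied in [6], and [7] rules out robust exact regulation by smooth finite-dimensional regulators under unstructured perturbations. We know of no earlier lower bound on the rate of laws (3), and of no earlier law (3) that tunes exactly over an interval of frequencies.

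## 2 First-order laws and unknown frequency

Write $v=\dot x$. The state space is $(\mathbb R^2\setminus\{0\})\times\mathbb R$, and $F$ is always assumed locally Lipschitz on it. As in [1], put $x=r\cos\phi$ and $v=-r\omega\sin\phi$.

A *tuned orbit* is a periodic orbit on which $\mu=\mu_0$. The tuned orbits of (1), (3) are exactly the ellipses $\Gamma=\{r=R,\ \mu=\mu_0\}$ on which $F$ vanishes. With $q=\ln(r/R)$ and $p=\mu-\mu_0$, the closed loop reads

$$\dot q=p\sin^2\phi,\qquad \dot p=F,\qquad \dot\phi=\omega D,\qquad D=1+\frac p\omega\sin\phi\cos\phi. \tag{4}$$

We measure the distance to $\Gamma$ by $d=|q|+|p|$. Near $\Gamma$ the angle $\phi$ can serve as time, and $T$ denotes the return map of the section $\phi=0$.

The velocity cannot be dropped from (3), even if $\omega$ is known. Indeed, a function of $x$ that vanishes on an ellipse $r=R$ vanishes on all the smaller ones, so no tuned orbit can be attractive. For the frequency we have the following result, in which finite sets count as countable.

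**Theorem 1.** *Let $\mathcal S\subset(0,\infty)$. Suppose that a $C^1$ law (3) has a locally exponentially stable tuned orbit for one value of $\mu_0$ and every $\omega\in\mathcal S$. Then $\mathcal S$ is countable. Conversely, if $\mathcal S$ is countable, some $C^\infty$ law (3) has such an orbit for all $\mu_0\in\mathbb R$ and $\omega\in\mathcal S$.*

The proof shows that an exponentially stable orbit is isolated among the ellipses on which $F$ vanishes, even when their shape is allowed to vary.

*Proof.* Let $\mathcal L$ be the set of $(\theta,e)\in(0,\infty)^2$ such that $F(\cdot,\cdot,\mu_0)$ vanishes on $x^2+\theta v^2=e$. Suppose that $(\theta,e)\in\mathcal L$ is the limit of other points $(\theta_n,e_n)\in\mathcal L$. We may assume that the directions of $(\theta_n-\theta,e_n-e)$ converge to a unit vector $(\xi,\zeta)$.

If $(x,v)$ lies on the limiting ellipse, then $\lambda_n(x,v)$ lies on the $n$th ellipse, where $\lambda_n>0$ and

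$$\lambda_n^2-1=\frac{(e_n-e)-(\theta_n-\theta)v^2}{x^2+\theta_nv^2}.$$

Thus $\lambda_n\to1$, and $\lambda_n\ne1$ for large $n$ unless $\zeta=\xi v^2$. Hence $\partial F/\partial r=0$ at all but at most four points of the ellipse, and by continuity at all of them. For $\omega=\theta^{-1/2}$, the linearized $(q,p)$-equations then have the constant solution $(1,0)$. So $DT(0)$ has the eigenvalue $1$, and the orbit is not exponentially stable. A subset of the plane has only countably many isolated points, which proves the first claim.

For the converse, enumerate $\mathcal S$ as $(w_n)$ and put $r_w(x,v)=\sqrt{x^2+v^2/w^2}$. Choose $R_n$ growing so fast that the annuli $R_n/2\le r_{w_n}\le2R_n$ are disjoint and locally finite. Take a $C^\infty$ function $\Psi$ equal to $\ln(r_{w_n}/R_n)$ near each ellipse $r_{w_n}=R_n$, and let $F=-\Psi(xe^\mu,ve^\mu)$. For $\omega=w_n$, near the tuned orbit $r=R_ne^{-\mu_0}$, this is (2) with $a=b=1$ applied to $x/R_n$. Local exponential stability follows from [1, Theorem 3]. □

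For an interval of frequencies we therefore ask only for asymptotic stability.

**Definition 1.** Let $I\subset\mathbb R$ and $J\subset(0,\infty)$ be nonempty open intervals. A law (3) *tunes* $I\times J$ if, for each $(\mu_0,\omega)\in I\times J$, it has a locally asymptotically stable tuned orbit $\Gamma(\mu_0,\omega)$ whose amplitude $R(\mu_0,\omega)$ is continuous on $I\times J$.

Such laws have a rigid structure: the orbits for different frequencies must pass through a common point.

**Theorem 2.** *Let $F$ tune $I\times J$ and let $\mu_0\in I$. There are $x_*,v_*\ge0$ such that*

$$R(\mu_0,\omega)^2=x_*^2+v_*^2/\omega^2\qquad\text{for all }\omega\in J. \tag{5}$$

*If $\inf J=0$ then $v_*>0$, and if $\sup J=\infty$ then $x_*>0$. Moreover, $F$ vanishes in a neighborhood of every point of $\Gamma(\mu_0,\omega)$ other than $(\pm x_*,\pm v_*,\mu_0)$. In particular, $F$ is not real analytic.*

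Attractivity from outside bounds $R^2$ above by an affine function of $\omega^{-2}$. Attractivity from inside gives a matching bound from below.

*Proof.* For $\theta$ in the open interval $\Theta=\{\omega^{-2}:\omega\in J\}$, put

$$G_\theta(x,v,\mu)=x^2+\theta v^2-R(\mu,\theta^{-1/2})^2 .$$

The law vanishes wherever some $G_\theta$ does. By the intermediate value theorem,

$$G_\theta\le0\le G_{\theta'}\text{ for some }\theta,\theta'\in\Theta\quad\Longrightarrow\quad F=0. \tag{6}$$

Work in the plane $\mu=\mu_0$ and fix $\theta_0\in\Theta$. Suppose that the open set $\bigcup_\theta\{G_\theta<0\}$ contains the ellipse $G_{\theta_0}=0$. Then it contains the ellipses $G_{\theta_0}=\delta$ for all small $\delta>0$. By (6) these are tuned orbits for the frequency $\theta_0^{-1/2}$, which contradicts attractivity.

Hence some point $(x_*,v_*)$ of the ellipse satisfies $G_\theta\ge0$ for all $\theta$, and we may take $x_*,v_*\ge0$. The same argument with smaller ellipses gives a point $(\bar x,\bar v)$ of the ellipse at which $G_\theta\le0$ for all $\theta$. Therefore

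$$\bar x^2+\theta\bar v^2\le R(\mu_0,\theta^{-1/2})^2\le x_*^2+\theta v_*^2\qquad(\theta\in\Theta).$$

The two affine bounds agree at the interior point $\theta_0$, so they coincide. This proves (5).

Suppose that $\inf J=0$ and $v_*=0$. At a point inside the ellipse with $v\ne0$ we have $G_{\theta_0}<0$, while $G_\theta\to\infty$ as $\theta\to\infty$. By (6) and continuity, all the smaller ellipses are tuned orbits, a contradiction. If $\sup J=\infty$ and $x_*=0$, use instead that $G_\theta\to x^2$ as $\theta\to0$.

Finally, on the ellipse $G_{\theta_0}=0$ we have

$$G_\theta=(\theta-\theta_0)(v^2-v_*^2). \tag{7}$$

Where $v^2\ne v_*^2$, this takes both strict signs as $\theta$ varies. It continues to do so at nearby points $(x,v,\mu)$, so $F=0$ there by (6). An analytic $F$ would thus vanish identically and have no attractive orbit. □

### Discussion of Theorems 1 and 2

1. Tuned orbits are the natural target for exact tuning. If $\mu(t)\to\mu_0$ and $r(t)$ stays in a compact subset of $(0,\infty)$, then the limit set of the solution is a union of tuned orbits.

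2. The continuity in Definition 1 is automatic if one fixed initial state is attracted to $\Gamma(\mu_0,\omega)$ for all parameters. Indeed, asymptotic stability is robust to small perturbations. For nearby parameters the solution from that state is therefore eventually trapped in any prescribed neighborhood of $\Gamma(\mu_0,\omega)$, and so is its limit orbit. In particular, Theorem 2 covers all globally stabilizing laws.

## 3 The optimal rate of convergence

For $s\ge1$, let $k$ be the integer with $k<s\le k+1$. We write $F\in\mathrm{Lip}^s$ if $F$ is $C^k$ and its derivatives of order $k$ are locally Hölder continuous with exponent $s-k$. Define

$$\nu=\begin{cases}1/2,&J\ne(0,\infty),\\ 1,&J=(0,\infty),\end{cases}\qquad m=s+\nu,\qquad\gamma=\frac1{m-1}. \tag{8}$$

Call $\mu_0$ *regular* if $R(\mu,\omega)-R(\mu_0,\omega)=O(|\mu-\mu_0|)$ as $\mu\to\mu_0$, for each $\omega\in J$. By (5), it suffices to check two frequencies. Hence almost every $\mu_0$ is regular when the amplitude is monotone in $\mu_0$, as it is for (2).

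**Theorem 3.** *Let $F\in\mathrm{Lip}^s$ tune $I\times J$. Let $\mu_0\in I$ be regular and let $\omega\in J$. There is $c>0$ such that*

$$\limsup_{t\to\infty}\ t^\gamma d(t)\ge c$$

*for Lebesgue almost every initial state attracted to $\Gamma(\mu_0,\omega)$. If $s>1$, the same holds without regularity when $\gamma$ is replaced by $1/(s-1)$.*

By Theorem 2, the law is weak near the orbit and acts only during a short part of each revolution. The proof turns this into a bound on how fast the return map can contract area.

*Proof.* By Theorem 2 and continuity, all derivatives of $F$ up to order $k$ vanish on $\Gamma$. Taylor's formula, or the Lipschitz property when $s=1$, gives

$$|F|\le Cd^s,\qquad|\partial F/\partial\mu|\le Cd^{s-1} \tag{9}$$

almost everywhere near $\Gamma$.

Next we locate the phases at which $F$ can be nonzero. Write $R=R(\mu_0,\omega)$ and $v_*=R\omega\sin\phi_*$ with $\phi_*\in[0,\pi/2]$. Fix $\tau>0$ such that $\theta_\pm=\omega^{-2}\pm\tau\in\Theta$. By (7) and regularity, for small $\delta$ every state with $d\le\delta$ satisfies

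$$G_{\theta_\pm}=\pm\tau R^2\omega^2(\sin^2\phi-\sin^2\phi_*)+O(\delta).$$

By (6), $F$ vanishes at such a state unless

$$|\sin(\phi-\phi_*)\sin(\phi+\phi_*)|=|\sin^2\phi-\sin^2\phi_*|\le C\delta. \tag{10}$$

The phases satisfying (10) have measure $O(\delta^{1/2})$. If $J=(0,\infty)$, Theorem 2 gives $0<\phi_*<\pi/2$. The two sines then have no common zero, and the measure is $O(\delta)$. In either case it is $O(\delta^\nu)$.

With $\phi$ as time, the $(q,p)$-equations in (4) have a Lipschitz right hand side that vanishes at the origin. Hence $d$ changes by at most a bounded factor during one revolution. The divergence of these equations is $\partial_p\big(F/(\omega D)\big)$. On $d\le\delta$ it is $O(\delta^{s-1})$ by (9), and it vanishes outside the phases (10). Liouville's formula, which holds almost everywhere for Lipschitz vector fields, gives a constant $C_1>0$ such that

$$\operatorname{area}T(\mathcal A)\ge\exp(-C_1\delta^{1/\gamma})\operatorname{area}\mathcal A \tag{11}$$

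for all small $\delta$ and all measurable sets $\mathcal A\subset\{d\le\delta\}$ in the section.

Put $c_1=\gamma/C_1$. For large $N$, let

$$\mathcal A_N=\Big\{y:\ d(T^ny)\le\Big(\frac{c_1}{N+n}\Big)^\gamma\text{ for all }n\ge0\Big\}.$$

Iterating (11) and using $\sum_{i<n}1/(N+i)\le\ln(N+n)$, we find

$$(N+n)^{-\gamma}\operatorname{area}\mathcal A_N\le\operatorname{area}T^n(\mathcal A_N)\le2\Big(\frac{c_1}{N+n}\Big)^{2\gamma}.$$

Letting $n\to\infty$ shows that $\mathcal A_N$ is a null set.

A solution converging to $\Gamma$ crosses the section for the $n$th time at $t_n\sim2\pi n/\omega$. If $\limsup t^\gamma d(t)<(2\pi c_1/\omega)^\gamma$, its $N$th crossing lies in $\mathcal A_N$ for large $N$. Since the flow is locally Lipschitz, the trajectories through $\bigcup_N\mathcal A_N$ form a null subset of the state space. This proves the first claim.

Without regularity we omit (10). Then (9) alone gives (11) with $s-1$ in place of $1/\gamma$, and the rest of the argument is unchanged. □

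We now construct laws that attain this bound. Let $J=(\omega_1,\omega_2)$ with $0\le\omega_1<\omega_2\le\infty$. Put $u_+=\max(u,0)$ and

$$h(u)=\frac{4u_+^s}{(1+u_+)^{s-1}},\qquad H(u,w)=\begin{cases}\big(uw/(u+w)\big)^s,&u,w>0,\\0,&\text{otherwise},\end{cases}$$

with $h(-\infty)=0$. Both functions are in $\mathrm{Lip}^s$. For $H$ this is clear away from the origin, and at the origin it follows from homogeneity of degree $s$. The adaptation law is

$$\dot\mu=-\varepsilon^2\Psi(X,V),\qquad X=xe^{\mu/\varepsilon},\quad V=ve^{\mu/\varepsilon}, \tag{12}$$

where $\Psi$ is chosen as follows.

(a) If $\omega_1>0$, then, with $1/\infty=0$,
$$\Psi=h\Big(\ln\sqrt{X^2+V^2/\omega_2^2}\Big)-h\Big(-\ln\sqrt{X^2+V^2/\omega_1^2}\Big).$$

(b) If $\omega_1=0$ and $\omega_2<\infty$, then
$$\Psi=h(\ln|V|)-h\Big(-\ln\sqrt{\omega_2^2X^2+V^2}\Big).$$

(c) If $J=(0,\infty)$, then
$$\Psi=H(X^2-1,V^2-1)-H(1-X^2,1-V^2).$$

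**Theorem 4.** *Let $s\ge1$ and $0<\varepsilon\le1$. The law (12) belongs to $\mathrm{Lip}^s$ and tunes $\mathbb R\times J$, with every $\mu_0$ regular. Every solution attracted to $\Gamma(\mu_0,\omega)$ satisfies*

$$d(t)=O(t^{-\gamma}),\qquad\mu(t)-\mu_0=O(t^{-\gamma-1/2}).$$

*Suppose in addition that $0<\omega_1<\omega_2<\infty$, and let $K\subset J$ be compact. If $\varepsilon$ is small enough, then $\Gamma(\mu_0,\omega)$ is globally asymptotically stable on $(\mathbb R^2\setminus\{0\})\times\mathbb R$ for all $\mu_0\in\mathbb R$ and $\omega\in K$.*

Near the orbit, the proof compares the closed loop with a mass-spring-damper system whose spring and damper are both degenerate. The estimate needed for this is in the Appendix. Global convergence then follows from an absorbing set and averaging.

*Proof.* The smoothness of the law follows from that of $h$ and $H$. In cases (a), (b), (c) respectively, set

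$$(R_1,\phi_*)=(1,0),\qquad(1/\omega,\ \pi/2),\qquad\big(\sqrt{1+\omega^{-2}},\ \arctan(1/\omega)\big).$$

The amplitude will be $R=R_1e^{-\mu_0/\varepsilon}$, which is smooth in the parameters. Introduce

$$P=p/\varepsilon,\qquad\sigma=q+P,\qquad\eta=\varepsilon/\omega.$$

Then $X=R_1e^\sigma\cos\phi$ and $V=-\omega R_1e^\sigma\sin\phi$. Writing $\psi(\sigma,\phi)=\Psi(X,V)$, we obtain

$$\dot q=\varepsilon P\sin^2\phi,\qquad\dot P=-\varepsilon\psi(\sigma,\phi),\qquad\dot\phi=\omega D,\qquad D=1+\eta P\sin\phi\cos\phi. \tag{13}$$

These equations do not contain $\mu_0$. The function $\psi$ is even and $\pi$-periodic in $\phi$. Put $\kappa(\sigma)=\int_0^\pi\psi(\sigma,\phi)\,d\phi$.

*Local convergence.* We verify two properties, uniformly for $\omega$ in compact subsets of $J$.

(P1) $\psi(0,\phi)=0$. For small $\varrho$, on the set $|\sigma|\le\varrho$, $0\le\phi\le\pi/2$, the function $\psi$ vanishes unless $|\phi-\phi_*|\le C\varrho^\nu$, and it is Lipschitz in $\sigma$ with constant $C\varrho^{s-1}$.

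(P2) $\kappa'(\sigma)=(c_\pm+o(1))|\sigma|^{m-1}$ as $\sigma\to0^\pm$, where $c_\pm>0$.

In cases (a) and (b),

$$\psi=h(\sigma-\alpha_2(\phi))-h(-\sigma-\alpha_1(\phi)). \tag{14}$$

In case (a), $\alpha_i=\frac12\big|\ln(\cos^2\phi+(\omega/\omega_i)^2\sin^2\phi)\big|$. In case (b), $\alpha_2=-\ln|\sin\phi|$ and $\alpha_1=\frac12\ln((\omega_2/\omega)^2\cos^2\phi+\sin^2\phi)$. On $[0,\pi/2]$ each $\alpha_i$ is positive except at $\phi_*$, where $\alpha_i\sim k_i(\phi-\phi_*)^2$ with $k_i>0$. This gives (P1).

For (P2), substitute $\phi=\phi_*+|\sigma|^{1/2}\xi$. The function $|\sigma|^{1-s}\partial_\sigma\psi$ is bounded and has bounded support in $\xi$. It converges to $4s(1-k_i\xi^2)^{s-1}$ where $k_i\xi^2<1$, and to zero where $k_i\xi^2>1$. Here $i=2$ for $\sigma\to0^+$ and $i=1$ for $\sigma\to0^-$. Dominated convergence gives (P2).

In case (c),

$$(X^2-1)\cos^2\phi_*+(V^2-1)\sin^2\phi_*=e^{2\sigma}-1.$$

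Where $\psi\ne0$, the numbers $X^2-1$ and $V^2-1$ have the same sign, so both are $O(\sigma)$. It follows that $\phi-\phi_*=O(\sigma)$ there, which gives (P1). With $\phi=\phi_*+\sigma\xi$, the function $|\sigma|^{1-s}\partial_\sigma\psi$ converges almost everywhere to

$$2(H_u+H_w)(2-2\xi/\omega,\ 2+2\omega\xi).$$

This limit is positive on $(-1/\omega,\omega)$ and zero outside its closure. Again (P2) follows by dominated convergence.

Lemma 1 in the Appendix now gives local asymptotic stability and the two rates.

*Global convergence.* Let $0<\omega_1<\omega_2<\infty$. Then the $\alpha_i$ are bounded, and so is $h(u)-4u_+$. By (14) there is $\Lambda>0$, independent of $\omega$ and $\varepsilon$, such that $|\psi-4\sigma|\le\Lambda$ everywhere. Consider

$$Q=\max(|q|,\,2|\sigma|,\,4\Lambda).$$

Since $P=\sigma-q$, equations (13) give

$$\begin{aligned}|q|=Q&\quad\Longrightarrow\quad\tfrac{d}{dt}|q|\le-\tfrac\varepsilon2|q|\sin^2\phi,\\ 2|\sigma|=Q&\quad\Longrightarrow\quad\tfrac d{dt}|\sigma|\le\varepsilon(3|\sigma|-4|\sigma|+\Lambda)\le-\varepsilon\Lambda.\end{aligned}$$

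Thus $Q$ does not increase, and every solution of (13) is bounded and exists for all positive time. On its limit set, $Q$ equals a constant $Q_\infty$.

Suppose that $Q_\infty>4\Lambda$, and take a solution defined on $\mathbb R$ in the limit set. It never has $2|\sigma|=Q_\infty$, because then $2|\sigma|>Q_\infty$ slightly earlier. So $|q|\equiv Q_\infty$, which forces $\sin\phi\equiv0$. This is impossible, since $\dot\phi=\omega$ when $\sin\phi=0$. Hence every solution enters the forward invariant set $\{Q\le5\Lambda\}$. This set is compact in the $(\sigma,P)$-plane and does not depend on $\varepsilon$ or $\omega$.

On this set $D\ge1/2$ for small $\varepsilon$, and advancing $\phi$ from $0$ to $\pi$ produces the increments

$$\Delta\sigma=\eta\big(\tfrac\pi2P-\kappa(\sigma)\big)+O(\eta^2),\qquad\Delta P=-\eta\kappa(\sigma)+O(\eta^2).$$

Up to $O(\eta^2)$, this is an Euler step for

$$\sigma'=\tfrac\pi2P-\kappa(\sigma),\qquad P'=-\kappa(\sigma). \tag{15}$$

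By (14), $\kappa$ is nondecreasing and vanishes only at zero. The energy

$$E=\frac\pi4P^2+\int_0^\sigma\kappa(u)\,du \tag{16}$$

is therefore positive definite and proper. Along (15) it satisfies $E'=-\kappa(\sigma)^2$. By LaSalle's theorem, every solution of (15) tends to the origin.

Let $U$ be the neighborhood given by Lemma 1, which does not depend on $\varepsilon$ or on $\omega\in K$. For each initial point in $\{Q\le5\Lambda\}$ and each $\omega\in K$, the solution of (15) enters $U$ in finite time. By convergence of Euler's method, so do the true iterates, for all nearby initial points and frequencies and all small $\varepsilon$. Compactness of $\{Q\le5\Lambda\}\times K$ gives one threshold for $\varepsilon$ that works throughout. Lemma 1 completes the proof. □

### Discussion of Theorems 3 and 4

1. For $s=1$, law (a) has a simple description. Evaluate the right hand side of (2), with $a=4\varepsilon^2$ and $b=4\varepsilon$, at every candidate frequency in $[\omega_1,\omega_2]$, and apply the value closest to zero. This is a dead zone, a familiar device in robust adaptive control. It leaves no residual error here because its width shrinks to zero at the turning points of the oscillation.

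2. A single bound on $\omega$ gives the same exponent as an arbitrarily narrow interval. It allows the common point in Theorem 2 to lie on a coordinate axis, where the ellipses touch instead of crossing. The law can then act during a phase interval of length of order $\sqrt d$ instead of $d$.

3. The last part of Theorem 3 applies to a $C^\infty$ law for every $s$. So if such a law tunes $I\times J$, almost no solution attracted to the orbit satisfies $d(t)=O(t^{-\beta})$ with any $\beta>0$.

4. The exponent $\gamma$ is sharp for the distance to the orbit. For $\mu$ alone a gap remains. Since $|q(t)|\le\int_t^\infty|p|$, Theorem 3 excludes $\mu-\mu_0=o(t^{-\gamma-1})$ for almost every solution attracted to the orbit at a regular $\mu_0$. Theorem 4 achieves $O(t^{-\gamma-1/2})$. We also leave open the best rate at irregular $\mu_0$, and global convergence when the frequency is not confined to a compact subset of $(0,\infty)$.

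## 4 A second-order adaptation law

It remains to see how much must be added to (3) to remove both the slow convergence and the need for $\dot x$. One auxiliary state is enough.

Let $\langle\cdot\rangle$ denote the mean over $\phi\in[0,2\pi]$. Choose $C^\infty$ functions $A$ and $B$, compactly supported in $(0,1)$ and $(-1,0)$ respectively, such that

$$\langle A(\cos\phi)\rangle=0,\qquad\langle A'(\cos\phi)\cos\phi\rangle=1,\qquad\langle B(\cos\phi)\rangle=1. \tag{17}$$

This is possible because the first two means are the integrals of $A$ against the linearly independent weights $\pi^{-1}(1-X^2)^{-1/2}$ and $-\pi^{-1}(1-X^2)^{-3/2}$. With $X=xe^{\mu/\varepsilon}$, consider

$$\dot z=\varepsilon\big(A(X)-B(X)z\big),\qquad\dot\mu=-\varepsilon^2B(X)z. \tag{18}$$

**Theorem 5.** *There is $\eta_0>0$ such that, for all $\varepsilon>0$, $\mu_0\in\mathbb R$ and $\omega\ge\varepsilon/\eta_0$, the system (1), (18) has a locally exponentially stable periodic orbit on which $\mu=\mu_0$.*

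The state $z$ collects an amplitude error while $x>0$ and passes it to $\mu$ while $x<0$. Separating measurement from correction in this way is the idea behind sample-and-hold amplitude control of electronic oscillators. Stability follows by averaging the linearization.

*Proof.* Put $\sigma=\ln r+\mu/\varepsilon$, $P=(\mu-\mu_0)/\varepsilon$ and $\eta=\varepsilon/\omega$, so that $X=e^\sigma\cos\phi$. With $\phi$ as time and $D$ as in (13),

$$\sigma'=\frac\eta D(P\sin^2\phi-Bz),\qquad P'=-\frac\eta DBz,\qquad z'=\frac\eta D(A-Bz).$$

By (17), the function $z_*(\phi)=\eta\int_{-\pi}^\phi A(\cos\xi)\,d\xi$ is periodic and vanishes whenever $\cos\phi\le0$. Hence $(\sigma,P,z)=(0,0,z_*)$ is a periodic solution. Its monodromy matrix is

$$\mathrm{Id}+2\pi\eta\begin{pmatrix}0&1/2&-1\\0&0&-1\\1&0&-1\end{pmatrix}+O(\eta^2).$$

The displayed $3\times3$ matrix has the characteristic polynomial $\lambda^3+\lambda^2+\lambda+\frac12$, which is Hurwitz. Thus all multipliers lie inside the unit circle for small $\eta$. Since $\eta$ is the only parameter in the equations, the theorem follows. □

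## A A local decay estimate

**Lemma 1.** *Consider (13), with $\psi$ locally Lipschitz, even and $\pi$-periodic in $\phi$. Assume (P1) and (P2) uniformly for $\omega$ in a compact set $K\subset J$. Then the orbit $\sigma=P=0$ is asymptotically stable. There is an open neighborhood $U$ of the origin in the $(\sigma,P)$-plane, independent of $\omega\in K$ and $\varepsilon\in(0,1]$, such that solutions starting in $U$ at $\phi\in\pi\mathbb Z$ satisfy $\sigma=O(t^{-\gamma})$ and $P=O(t^{-\gamma-1/2})$.*

The parameter $\eta$ need not be small. The errors made by averaging can then be as large as the damping, and the proof uses the symmetry of $\psi$ to cancel them.

*Proof.* Put $\ell=(m+1)/2$, so that $1<\ell<m$. Follow a solution from $(\sigma_0,P_0)$ at $\phi=0$ to $(\sigma_1,P_1)$ at $\phi=\pi$, and let

$$\varrho=|\sigma_0|+|P_0|^{1/\ell}.$$

All estimates are for $\varrho\to0$ and are uniform in $\omega$ and $\varepsilon$. Note that $\eta$ is bounded.

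Let $S(\phi)=\int_0^\phi\sin^2\xi\,d\xi$, which satisfies $S(\phi)+S(\pi-\phi)=\pi/2$. By Gronwall's inequality, $|\sigma|+|P|=O(\varrho)$ on $[0,\pi]$. Then (P1) gives $\int_0^\pi|\psi|\,d\phi=O(\varrho^m)$, and consequently

$$P(\phi)=P_0+O(\varrho^m),\qquad D=1+O(\varrho^\ell),\qquad\sigma(\phi)=\sigma_0+\eta P_0S(\phi)+O(\varrho^m). \tag{19}$$

Write $\kappa_0=\kappa(\sigma_0)$ and $\kappa_0'=\kappa'(\sigma_0)$. By (P2), $\kappa'$ varies by $o(\varrho^{m-1})$ on intervals of length $o(\varrho)$ around $\sigma_0$. Hence

$$\kappa(\sigma_0+u)=\kappa_0+\kappa_0'u+o(\varrho^{m-1+\ell})\qquad\text{for }u=O(\varrho^\ell). \tag{20}$$

*The increment of $P$.* In $[0,\pi/2]$, only phases within $O(\varrho^\nu)$ of $\phi_*$ contribute. At these phases, (19) gives $\sigma(\phi)=\sigma_0+\eta P_0S(\phi_*)+o(\varrho^\ell)$. By (P1) and the symmetry of $\psi$,

$$\int_0^{\pi/2}\frac\psi D\,d\phi=\tfrac12\kappa\big(\sigma_0+\eta P_0S(\phi_*)\big)+o(\varrho^{m-1+\ell}).$$

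The same holds on $[\pi/2,\pi]$ with $\pi-\phi_*$ in place of $\phi_*$. Adding the two and using (20), we obtain

$$\Delta P=-\eta\big[\bar\kappa+o(\varrho^{m-1+\ell})\big],\qquad\bar\kappa:=\kappa_0+\tfrac\pi4\eta P_0\kappa_0'=\kappa_0+o(\varrho^m). \tag{21}$$

*The increment of $q$.* Integration by parts gives

$$\int_0^\pi P\sin^2\phi\,d\phi=\tfrac\pi4(P_0+P_1)+\eta\int_0^\pi\big(S-\tfrac\pi4\big)\frac\psi D\,d\phi.$$

By (19) and (P1), replacing $\psi/D$ by $\psi(\sigma_0,\phi)$ changes the last integral by $o(\varrho^m)$. After this replacement the integral vanishes, because its integrand is odd about $\pi/2$. The factor $1/D$ in the equation for $q$ contributes only $\eta\,O(\varrho^{2\ell})=\eta\,o(\varrho^m)$. Therefore

$$\Delta q=\eta\big[\tfrac\pi4(P_0+P_1)+o(\varrho^m)\big],\qquad\Delta\sigma=\Delta q+\Delta P=\eta\big[\tfrac\pi2P_0+O(\varrho^m)\big]. \tag{22}$$

*The energy balance.* Since $m-1+2\ell=2m$, equations (20) and (22) give

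$$\int_{\sigma_0}^{\sigma_1}\kappa(u)\,du=\bar\kappa\,\Delta\sigma+\eta\,o(\varrho^{2m}).$$

For the energy (16) it follows that

$$\Delta E=\tfrac\pi4(P_0+P_1)\Delta P+\bar\kappa\,\Delta q+\bar\kappa\,\Delta P+\eta\,o(\varrho^{2m}).$$

By (21) and (22), the first two terms cancel up to $\eta\,o(\varrho^{2m})$. With (P2), this leaves

$$\Delta E=\eta\big[-\kappa_0^2+o(\varrho^{2m})\big]\le\eta\big[-c|\sigma_0|^{2m}+o(\varrho^{2m})\big]. \tag{23}$$

*A strict Lyapunov function.* We use the standard device of adding a small cross term to the energy. Let $j=2m/\ell>2$ and $M=-\sigma P|P|^{j-2}$. From (21), (22) and the mean value theorem,

$$\Delta M=\eta\big[-\tfrac\pi2|P_0|^j+(j-1)\sigma_0\kappa_0|P_0|^{j-2}+o(\varrho^{2m})\big].$$

By Young's inequality, the middle term is at most

$$\tfrac12|P_0|^j+C|\sigma_0\kappa_0|^{j/2}\le\tfrac12|P_0|^j+C'|\sigma_0|^{2m}.$$

Combining this with (23), we can fix a small $\lambda>0$ such that $L=E+\lambda M$ satisfies $\Delta L\le-c\eta\varrho^{2m}$ for small $\varrho$.

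By (P2), $E$ is bounded above and below by positive multiples of $\varrho^{m+1}$. So is $L$, because $|M|\le\varrho^{1+2m-\ell}=o(\varrho^{m+1})$. Thus, on a fixed neighborhood of the origin,

$$\Delta L\le-c\eta L^{1+\beta},\qquad\beta=\frac{m-1}{m+1}.$$

Take for $U$ a small open sublevel set of $L$ in this neighborhood. The iterates stay in $U$, and $L^{-\beta}$ increases by at least $c\beta\eta$ in each half revolution. This gives asymptotic stability, and $\varrho=O(n^{-\gamma})$ after $n$ half revolutions.

Each half revolution takes a time comparable to $1/\omega$, and (19) controls the intermediate phases. Hence $\sigma=O(t^{-\gamma})$ and $P=O(t^{-\gamma\ell})$. Finally, $\gamma\ell=\gamma+\frac12$. □
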